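# SEPARABLE ACTIVE MANIFOLDS ARE NECESSARY: PROXIMAL ALTERNATING LINEARIZED MINIMIZATION WITH A NONSMOOTH COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped proximal alternating linearized minimization (PALM) algorithm when the term coupling the two blocks is nonsmooth. For polyhedral regularizers, a coupling that is a polyhedral function of a smooth map, and generic semialgebraic data, we prove that randomly initialized PALM almost surely converges to no critical point with a nonseparable active manifold, not even a global minimizer. The same holds for nonpolyhedral couplings, such as the largest eigenvalue, under a bound on the codimension of the kink. In these cases this proves a corrected form of a prediction of Helton and Merino. We also prove that the iterates converge when the objective is polyhedral plus smooth and strongly convex. In contrast, we construct a strongly convex semialgebraic problem on which they circle forever from an open set of initial points.

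**Keywords.** Active manifold; Alternating minimization; Generic property; Nonsmooth coupling; Strict saddle points.

**2020 MSC.** 90C26, 90C30, 65K05.

## 1. INTRODUCTION

Alternating methods are routinely applied to objectives whose kinks involve several blocks at once. Examples are robust matrix factorization [12], domain decomposition for total variation [13], and bilinear matrix inequalities [11]. The theory based on the Kurdyka–Łojasiewicz (KŁ) inequality [1, 5] does not cover these problems, because it needs a smooth coupling.

We consider

$$\min_{z=(x,y)\in\mathbb R^m\times\mathbb R^n} f(z):=r(x)+s(y)+G(x,y)+h(c(x,y)) \tag{1.1}$$

under the following conditions.

**Assumption 1.1.** The functions $r,s,G,h$ and the map $c$ are semialgebraic, and:

(a) $r$ and $s$ are proper, closed and convex;

(b) $h:\mathbb R^\ell\to\mathbb R$ is convex and Lipschitz;

(c) $G$ and $c$ are $C^2$, and the Jacobian $Dc$ is Lipschitz.

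The coupling $h\circ c$ is then $\rho$-weakly convex with $\rho=\operatorname{Lip}(h)\operatorname{Lip}(Dc)$. For $\mu,\sigma>\rho$ and $\alpha\in(0,1]$, damped PALM linearizes $G$ and keeps the nonsmooth terms:

$$
\begin{aligned}
x_{k+1}&=\arg\min_x\Big\{r(x)+h(c(x,\tilde y_k))+\langle\nabla_xG(\tilde x_k,\tilde y_k),x\rangle+\tfrac\mu2\|x-\tilde x_k\|^2\Big\},\\
y_{k+1}&=\arg\min_y\Big\{s(y)+h(c(x_{k+1},y))+\langle\nabla_yG(x_{k+1},\tilde y_k),y\rangle+\tfrac\sigma2\|y-\tilde y_k\|^2\Big\},\\
\tilde z_{k+1}&=(1-\alpha)\tilde z_k+\alpha z_{k+1}.
\end{aligned}\tag{1.2}
$$

Weakly convex regularizers are included, since moving a concave quadratic from $r$ or $s$ into $G$ only shifts $\mu$ or $\sigma$.

For $h=0$, Fan, Wang and Han [10] study how (1.2) escapes strict saddles, building on Davis and Drusvyatskiy [6]. They assume large proximal coefficients and a *separable* active manifold, that is, a product of one manifold per block. They leave nonsmooth couplings open. Separability can fail for such couplings, which raises a question that comes before saddle avoidance:

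*Which critical points can PALM reach at all when the coupling is nonsmooth?*

It is classical that coordinate methods can stop at a noncritical point [19]. Tseng [17] gives a regularity condition that excludes this, and Lee and Nam [13] exhibit the failure for total variation. Such stopping points resemble generalized Nash equilibria, which typically form continua [8]. These results describe where a method *can* stop. Helton and Merino [11] made a stronger prediction: they gave evidence that coordinate minimization of a largest eigenvalue *almost never* ends at a local solution. We know of no earlier theorem of this kind about the iterates. The difficulty is that the iterates need not identify the active manifold. They may approach it while switching forever among adjacent smooth pieces, so there may be no Jacobian to analyze.

Convergence of the whole sequence is also poorly understood here. Voráček and Werner [18] prove it for a particular coordinate method on a maximum of affine functions. The cycling example of Powell [14] is nonconvex with three blocks, and that of Bolte and Pauwels [4] is smooth and convex but not semialgebraic.

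This paper makes three contributions.

First, we show that separability is necessary (Theorem 3.2). For generic data, convergence to a critical point with a nonseparable active manifold has probability zero. This holds without restriction on the critical point when $r,s,h$ are polyhedral, and under a codimension bound otherwise. Where the dynamics are not smooth, we find linear perturbations that move the critical point but leave the local iteration map exactly unchanged. The same idea applies to undamped alternating linear programming from any fixed initial point (Theorem 3.3).

Second, we prove whole-sequence convergence when $f$ is polyhedral plus smooth and strongly convex (Theorem 3.1). The limit is in general not critical, and the proof does not use the KŁ inequality.

Third, we show that one curved kink can destroy convergence, even for a strongly convex semialgebraic objective and for every choice of the parameters (Theorem 4.1).

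Section 2 collects the tools. Section 3 proves the convergence and necessity theorems, Section 4 gives the counterexample, and Section 5 concludes.

## 2. PRELIMINARIES

Put $N=m+n$, and let $X,Y\subset\mathbb R^N$ be the coordinate subspaces of the two blocks. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\operatorname{par}C$ for the subspace parallel to the affine hull of $C$. The terms "null" and "almost every" refer to Lebesgue measure. All sets to which we apply Fubini's theorem are Borel. We use the standard stratification and dimension theory of semialgebraic sets [2].

The function $f$ is locally weakly convex, and by [15, Chapter 10]

$$\partial f(z)=\nabla G(z)+\partial r(x)\times\partial s(y)+Dc(z)^\top\partial h(c(z)). \tag{2.1}$$

Its partial subdifferentials are the projections of (2.1). A point is *critical* if $0\in\partial f(z)$. The *tilt* of $f$ by $v$ is $f_v=f-\langle v,\cdot\rangle$, with the linear term regarded as part of $G$.

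Write (1.2) as $z_{k+1}=\Psi(\tilde z_k)$ and $\tilde z_{k+1}=\Phi(\tilde z_k)$, where $\Phi=(1-\alpha)I+\alpha\Psi$. The subproblems are strongly convex, so $\Psi$ is semialgebraic and jointly continuous in the point and the tilt. It fixes every critical point. If one of the sequences $z_k,\tilde z_k$ converges, the other has the same limit.

Let $\varphi$ be a proper, closed, locally weakly convex semialgebraic function on $\mathbb R^d$. Partition its domain into finitely many smooth semialgebraic manifolds, called strata, on each of which $\varphi$ is smooth. The graph of $\partial\varphi$ lies in the union of the $d$-dimensional manifolds

$$\Lambda_{\mathcal M}=\{(w,g):w\in\mathcal M,\ P_{T_{\mathcal M}(w)}g=\nabla_{\mathcal M}\varphi(w)\},$$

where $\mathcal M$ ranges over the strata.

**Definition 2.1 (Regular pair).** A pair $(w,g)\in\operatorname{gph}\partial\varphi$, with $w$ in the stratum $\mathcal M$, is *regular* if $\operatorname{gph}\partial\varphi$ coincides with $\Lambda_{\mathcal M}$ near $(w,g)$.

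At a regular pair, $\operatorname{par}\partial\varphi(w)$ is the normal space $N_{\mathcal M}(w)$. The subgradients of $\varphi-\langle g,\cdot\rangle$ at nearby points outside $\mathcal M$ stay away from zero. Thus $\mathcal M$ is the *active manifold* of this function at $w$, in the sense of [6].

**Definition 2.2 (Separability).** An active manifold at $\bar z\in\mathbb R^m\times\mathbb R^n$ is *separable* if it coincides near $\bar z$ with a product of manifolds $\mathcal M_x\times\mathcal M_y$.

The next two lemmas are essentially due to Drusvyatskiy, Ioffe and Lewis [9].

**Lemma 2.1.** *The nonregular pairs form a semialgebraic set of dimension less than $d$.*

*Proof.* Let $\Gamma_{\mathcal M}=\Lambda_{\mathcal M}\cap\operatorname{gph}\partial\varphi$. A nonregular pair in $\Gamma_{\mathcal M}$ either is not interior to $\Gamma_{\mathcal M}$ relative to $\Lambda_{\mathcal M}$, or lies in $\overline{\Gamma_{\mathcal M'}}\setminus\Gamma_{\mathcal M'}$ for another stratum $\mathcal M'$. Both kinds of set have dimension less than $d$. □

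**Lemma 2.2 (Generic tilts).** *For almost every $v$, the function $f_v$ has finitely many critical points, and each of them, $\bar z$, has the following properties.*

(a) *The pair $(\bar z,v)$ is regular for $f$. The active manifold $\mathcal M$ has tangent space $T=(\operatorname{par}\partial f(\bar z))^\perp$ at $\bar z$.*

(b) *The Hessian $Q:T\to T$ of $f_v|_{\mathcal M}$ at $\bar z$ is nonsingular. For nearby tilts there is a unique nearby critical point $\bar z(\cdot)$. It is smooth in the tilt, and $D\bar z(v)=Q^{-1}P_T$. If $Q\succ0$ or $T=\{0\}$, then $\bar z$ is a strict local minimizer.*

(c) *Put $T_1=T\cap X$, $T_2=T\cap Y$ and $\Delta=T_1\oplus T_2$. Then $\mathcal M$ is separable if and only if $T=\Delta$.*

*Proof.* Discard the tilts that occur in nonregular pairs, and the critical values of the projections $\Lambda_{\mathcal M}\ni(z,v)\mapsto v$. The tangent space of $\Lambda_{\mathcal M}$ at $(\bar z,v)$ is $\{(\zeta,w):\zeta\in T,\ Q\zeta=P_Tw\}$. This gives (a), the nonsingularity of $Q$ and the map $\bar z(\cdot)$. The critical set is discrete and semialgebraic, hence finite.

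For $z$ near $\bar z$, let $p$ be its nearest point in $\mathcal M$. By regularity there is a fixed $\delta>0$ with $\nabla_{\mathcal M}f_v(p)+\delta\nu\in\partial f_v(p)$ for every unit normal $\nu$. Weak convexity gives
$$f_v(z)\ge f_v(p)+\delta\|z-p\|-C\|z-p\|^2,$$
which completes (b).

For (c), also discard the tilts arising from points of a stratum at which $\dim(T_{\mathcal M}(z)\cap X)$ or $\dim(T_{\mathcal M}(z)\cap Y)$ is not locally constant. These come from a subset of $\Lambda_{\mathcal M}$ of dimension less than $N$. By the constant rank theorem, the local projections $\mathcal M_x,\mathcal M_y$ of $\mathcal M$ are manifolds, and their product has dimension $2\dim T-\dim\Delta$. If $T=\Delta$, then $\mathcal M$ is open in this product. The converse is clear. □

The *local basin* of a fixed point $\bar z$ in a neighborhood $U$ is the set of points whose $\Phi$-orbits stay in $U$ and converge to $\bar z$. We say that $\bar z$ has a *null local basin* if this set is null for some $U$. The next lemma globalizes this property. A similar exclusion of finitely many step sizes appears in [3].

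**Lemma 2.3 (Damping).** *For all but finitely many $\alpha\in(0,1)$, the following holds: if $\bar z$ has a null local basin, then the set of all points whose orbits converge to $\bar z$ is null.*

*Proof.* The map $\Psi$ is $C^1$ on an open semialgebraic set $O$ of full measure. For $z\in O$, the polynomial $\alpha\mapsto\det((1-\alpha)I+\alpha D\Psi(z))$ equals $1$ at $\alpha=0$. Its zero set in $(z,\alpha)$ therefore has dimension at most $N$, so only finitely many $\alpha$-slices have dimension $N$. For the other $\alpha$, the map $\Phi$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. The set in question is the union of the iterated preimages of the local basin. □

We also need the cone argument behind the stable manifold theorems [16].

**Lemma 2.4.** *Let $\Phi$ be $C^1$ near a fixed point $\bar z$, and let $D\Phi(\bar z)$ have an eigenvalue of modulus greater than $\kappa>0$. For a small ball $U$ around $\bar z$, the points whose orbits stay in $U$ and satisfy $\|\Phi^k(z)-\bar z\|=O(\kappa^k)$ form a null set.*

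*Proof.* Split $\mathbb R^N=E_+\oplus E_-$ according to whether the eigenvalues have modulus greater than $\kappa$ or not. Choose $\kappa<\kappa_1<\kappa_2$ and norms in which $D\Phi(\bar z)$ multiplies lengths by at least $\kappa_2$ on $E_+$ and by at most $\kappa_1$ on $E_-$. Use their maximum on $\mathbb R^N$. On a small ball, $\Phi-D\Phi(\bar z)$ has Lipschitz constant $\varepsilon<(\kappa_2-\kappa_1)/2$.

Suppose the difference $\zeta\ne0$ of two such points satisfies $\|\zeta_+\|\ge\|\zeta_-\|$. This inequality persists along the orbits, and $\|\zeta_+\|$ is multiplied by at least $\kappa_2-\varepsilon>\kappa$ at each step. This contradicts the assumed rate. Hence the set is a Lipschitz graph over a subset of the proper subspace $E_-$. □

## 3. THEORETICAL RESULTS

### 3.1. Convergence of Damped PALM for Polyhedral Couplings

**Theorem 3.1 (Whole-sequence convergence).** *Let $r,s,h$ be polyhedral and $c$ affine. Let $G$ be strongly convex with an $L$-Lipschitz gradient. For all $\mu,\sigma>L$, $\alpha\in(0,1]$ and $\tilde z_0\in\operatorname{dom}f$, the sequence (1.2) converges.*

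*Proof.* The descent lemma and the convexity of $f$ give

$$f(z)-f(\Phi(z))\ge\alpha\big(f(z)-f(\Psi(z))\big)\ge\tfrac\alpha2(\min\{\mu,\sigma\}-L)\|\Psi(z)-z\|^2. \tag{3.1}$$

So the iterates are bounded, their values converge, and the steps tend to zero.

The function $R=f-G$ is polyhedral. Its partial subdifferentials take values in two finite families $\mathcal K_x,\mathcal K_y$ of polyhedra. Define

$$\mathcal J(z)=\{K\in\mathcal K_x:-\nabla_xG(z)\in K\}\sqcup\{K\in\mathcal K_y:-\nabla_yG(z)\in K\}.$$

Choose a cluster point $p$ for which $\mathcal J(p)$ has the fewest elements. For $z$ near $p$ we have $\mathcal J(z)\subset\mathcal J(p)$. Let $E$ be the sum, over $K\in\mathcal J(p)$, of the orthogonal complements of $\operatorname{par}K$ in the corresponding block. Choose $\gamma>0$ so that each $K\notin\mathcal J(p)$ is at distance at least $2\gamma$ from the corresponding block of $-\nabla G(p)$.

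Let $z=(x,y)=\tilde z_k$ be close to $p$ with $k$ large, and put $x^+=x_{k+1}$. Consider
$$\psi=R(\cdot,y)+\langle\nabla_xG(p),\cdot\rangle.$$
At points that do not minimize $\psi$, all its subgradients have norm at least $2\gamma$. At $x^+$ it has the small subgradient $\nabla_xG(p)-\nabla_xG(z)-\mu(x^+-x)$. Hence $x^+$ minimizes $\psi$.

Let $x'$ be the projection of $x$ onto $\arg\min\psi$, so that $\|x'-x\|\le\|x^+-x\|$. The subgradient bound and Ekeland's principle give $\psi(x)-\psi(x')\ge2\gamma\|x'-x\|$. Comparing $x^+$ with $x'$ in the subproblem, we obtain

$$
\begin{aligned}
f(x^+,y)&\le f(z)+\psi(x')-\psi(x)+\langle\nabla_xG(z)-\nabla_xG(p),x'-x\rangle+\tfrac\mu2\|x'-x\|^2\\
&\le f(z)-\gamma\|x'-x\|.
\end{aligned}
$$

The function $\psi$ is constant on $[x',x^+]$. So the subdifferential $K$ of $R(\cdot,y)$ at the midpoint belongs to $\mathcal J(p)$, and $x^+-x'\perp\operatorname{par}K$. Thus $x^+-x'\in E$. Repeating this for the second block and using (3.1), we get

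$$\gamma\operatorname{dist}(\tilde z_{k+1}-\tilde z_k,E)\le f(\tilde z_k)-f(\tilde z_{k+1}) \tag{3.2}$$

whenever $k$ is large and $\tilde z_k$ lies in a fixed small ball around $p$.

Suppose the sequence does not converge to $p$. For small $\varepsilon>0$, take iterates tending to $p$ and follow each until its first exit from the $\varepsilon$-ball. Summing (3.2) along these stretches yields a cluster point $p'$ with $\|p'-p\|=\varepsilon$ and $p'-p\in E$. By minimality $\mathcal J(p')=\mathcal J(p)$, so $\nabla G(p')-\nabla G(p)\perp E$. Then $\langle\nabla G(p')-\nabla G(p),p'-p\rangle=0$, contradicting strong convexity. □

### 3.2. Missing the Nonseparable Critical Points

We return to Assumption 1.1 and fix $\mu,\sigma>\rho$. A critical point is called *nonseparable* if its active manifold is not separable.

#### 3.2.1. Tilts That Leave the Iteration Unchanged

Let $r,s,h$ be polyhedral. The set $F(z)=\partial r(x)\times\partial h(c(z))$ ranges over a finite family $\mathcal F$, and $F(z')\subset F(z)$ for $z'$ near $z$. For $F\in\mathcal F$ define the polyhedron

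$$K_F(z)=\{\nabla_xG(z)+u+D_xc(z)^\top\lambda:(u,\lambda)\in F\}.$$

It is Hausdorff continuous in $z$, because the $\lambda$ are bounded. At a critical point $\bar z$ as in Lemma 2.2, formula (2.1) gives

$$W:=\operatorname{par}K_{F(\bar z)}(\bar z)=P_X(T^\perp)=X\cap T_1^\perp.$$

If $c$ is affine, or if $T_1=\{0\}$ so that $W=X$, then

$$\operatorname{par}K_{F(\bar z)}(z')=W\quad\text{for all }z'\text{ near }\bar z. \tag{3.3}$$

**Lemma 3.1 (Invisible tilts).** *For almost every $\bar v$, each critical point $\bar z$ of $f_{\bar v}$ satisfying (3.3) has the following property. There are balls $U\ni\bar z$ and $V\ni\bar v$ such that any two tilts in $V$ that differ by an element of $W$ give the same map $\Psi$ on $U$. The analogous statement holds for the second block.*

*Proof.* Call $(z,v)\in\operatorname{gph}\partial f$ *bad* if, for some $F\in\mathcal F$ with $F\subset F(z)$, the point $v_x$ lies on the boundary of $K_F(z)$ relative to the affine hull of $P_X\partial f(z)$. For fixed $z$ in a stratum $\mathcal M$, the bad $v$ form a set of dimension less than $\dim\partial f(z)\le N-\dim\mathcal M$. So the bad pairs form a semialgebraic set of dimension less than $N$. We discard their tilts.

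We claim that there is $\delta>0$ such that, for $z'$ near $\bar z$ and $F\subset F(\bar z)$,

$$g\in K_F(z'),\ \|g-\bar v_x\|<\delta\quad\Longrightarrow\quad g+w\in K_F(z')\ \text{ for all }w\in W,\ \|w\|<\delta. \tag{3.4}$$

If $\bar v_x\notin K_F(\bar z)$, the premise fails for small $\delta$, by continuity. Otherwise, since $(\bar z,\bar v)$ is not bad, finitely many elements of $F$ are mapped at $\bar z$ to the vertices of a simplex that is a neighborhood of $\bar v_x$ in $\bar v_x+W$. By (3.3), $K_F(z')$ lies in a translate of $W$. The same elements of $F$ give a nearby simplex in that translate. For small $\delta$, this simplex contains every point of the translate within $2\delta$ of $\bar v_x$. This proves (3.4).

Let $x^+$ be the first block update from $z=(x,y)$ with tilt $v$, and put $z'=(x^+,y)$. Its optimality condition is

$$g:=v_x+\nabla_xG(z')-\nabla_xG(z)-\mu(x^+-x)\in K_{F(z')}(z').$$

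As $(z,v)\to(\bar z,\bar v)$, we have $z'\to\bar z$ and $g\to\bar v_x$. By (3.4), the same $x^+$ satisfies the optimality condition for the tilt $v+w$. It is therefore the update for that tilt as well. The second subproblem does not involve $v_x$. □

**Proposition 3.1.** *Let $r,s,h$ be polyhedral and fix $\alpha$. For almost every $v$, a nonseparable critical point of $f_v$ has a null local basin whenever $c$ is affine, or $T_1=\{0\}$, or $T_2=\{0\}$.*

*Proof.* Take such a pair $(\bar z,\bar v)$, with $\bar v$ as in Lemmas 2.2 and 3.1. We first find a direction $e$ to which Lemma 3.1 applies and with $P_Te\ne0$.

If $c$ is affine, the subspaces $W$ of the two blocks together span $\Delta^\perp$, and $P_T\Delta^\perp\neq\{0\}$ because $T\ne\Delta$. If $T_1=\{0\}$, then $W=X$, and $P_TX=\{0\}$ would imply $T\subset Y$ and hence separability. The case $T_2=\{0\}$ is symmetric.

Now $D\bar z(\bar v)e=Q^{-1}P_Te\ne0$. Shrink $U,V$ so that $\bar z(v)$ is the unique critical point in $U$ for $v\in V$, and $\bar z(\cdot)$ is injective on every segment of $V$ parallel to $e$. Along such a segment, $\Phi|_U$ does not change, while the points $\bar z(v)$ are distinct. Their local basins in $U$ are therefore pairwise disjoint, and at most countably many have positive measure. By Fubini's theorem, the local basin is null for almost every $v\in V$. Countably many sets $U\times V$ cover all the pairs under consideration. □

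#### 3.2.2. Smoothness and Jacobian of the Iteration Map

Now let $r,s,h$ be as in Assumption 1.1. For $\theta=(A,b,t,v)\in\mathbb R^{\ell\times N}\times\mathbb R^\ell\times\mathbb R\times\mathbb R^N$, make the replacements

$$c(z)\ \to\ c(z)+Az+b,\qquad G(z)\ \to\ G(z)+\tfrac t2\|z\|^2-\langle v,z\rangle. \tag{3.5}$$

They preserve Assumption 1.1 and the constant $\rho$. In this subsection $c,G,f$ denote the perturbed data, and $c_0,G_0$ the original data. At a critical point put

$$m'=m-\dim\partial r(\bar x),\qquad n'=n-\dim\partial s(\bar y),\qquad q=\dim\partial h(c(\bar z)).$$

Thus $q$ counts the independent active kinks of the coupling.

**Lemma 3.2 (General position).** *For each $t$ and almost every $(A,b,v)$, every critical point $\bar z$ satisfies the conclusions of Lemma 2.2, together with* (a) *and* (b) *below. For almost every $\theta$ it also satisfies* (c).

(a) *We have $\nabla G(\bar z)+(u_1,u_2)+Dc(\bar z)^\top\lambda=0$ for regular pairs $(\bar x,u_1)$, $(\bar y,u_2)$, $(c(\bar z),\lambda)$ of $r,s,h$. Their strata $\mathcal M_r,\mathcal M_s,\mathcal M_h$ have dimensions $m',n',\ell-q$.*

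(b) *Restrict $Dc(\bar z)$ to $T_{\mathcal M_r}(\bar x)\times T_{\mathcal M_s}(\bar y)$ and project onto $N_{\mathcal M_h}(c(\bar z))$. The resulting map $J=(J_x,J_y)$ is onto, and $J_x,J_y$ have maximal rank. Near $\bar z$,*
$$\mathcal M=\{z:x\in\mathcal M_r,\ y\in\mathcal M_s,\ c(z)\in\mathcal M_h\}.$$

(c) *The operator $Q_\Delta=P_\Delta Q|_\Delta$ is nonsingular.*

*Proof.* A tuple consisting of $(x,u_1)\in\operatorname{gph}\partial r$, $(y,u_2)\in\operatorname{gph}\partial s$, $(w,\lambda)\in\operatorname{gph}\partial h$, $A$ and $t$ determines

$$b=w-c_0(z)-Az,\qquad v=\nabla G_0(z)+tz+(u_1,u_2)+(Dc_0(z)+A)^\top\lambda.$$

Every critical point of every perturbed problem arises in this way. The dimension of the set of tuples is at most the number of parameters, whether $t$ is fixed or free. Hence any semialgebraic set of tuples of smaller dimension affects only a null set of parameters.

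Lemma 2.1 now gives (a). As $A$ varies, $J$ ranges over all linear maps between its two spaces, so we may assume that $J,J_x,J_y$ have maximal rank. If $q>m'+n'$, then for fixed $A$ the vector $b$ lies in a set of dimension at most $\ell-q+m'+n'<\ell$. So we may assume that $J$ is onto.

The set displayed in (b) is then a manifold with tangent space $\ker J$, which equals $T$ by (2.1). By (a), its points near $\bar z$ have small subgradients, so they lie in $\mathcal M$. The two manifolds therefore coincide near $\bar z$.

Finally, increasing $t$ by $t'$ in a tuple changes the objective by $\frac{t'}2\|\cdot-\bar z\|^2$ plus a constant. This adds $t'I$ to $Q_\Delta$, so only finitely many values of $t$ violate (c). □

By (b), $\dim T=m'+n'-q$, $\dim T_1=(m'-q)_+$ and $\dim T_2=(n'-q)_+$. Consequently,

$$\mathcal M\text{ is separable}\iff q=0,\ \text{ or }\ q=m'+n',\ \text{ or }\ m'n'=0. \tag{3.6}$$

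**Lemma 3.3 (Smooth block updates).** *In the setting of Lemma 3.2, let $q\le m'$. For $z=(x,y)$ near $\bar z$, the update $x^+$ is a $C^1$ function of $z$. It is the unique stationary point near $\bar x$ of the first subproblem restricted to the manifold $\{x'\in\mathcal M_r:c(x',y)\in\mathcal M_h\}$. The analogous statement holds for the second block if $q\le n'$.*

*Proof.* Extend $r|_{\mathcal M_r}$ and $h|_{\mathcal M_h}$ smoothly, and choose local defining equations for the two strata. The restricted subproblem is then a $C^2$ equality-constrained program. Its constraint gradients are independent because $J_x$ is onto.

At $z=\bar z$, the point $\bar x$ minimizes this program with quadratic growth, since the full subproblem is strongly convex. Its Karush–Kuhn–Tucker (KKT) matrix is therefore nonsingular. The implicit function theorem gives a locally unique $C^1$ stationary point $x'$ with continuous multipliers.

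These multipliers define pairs $(x',u')\in\Lambda_{\mathcal M_r}$ and $(c(x',y),\lambda')\in\Lambda_{\mathcal M_h}$, close to the regular pairs of Lemma 3.2(a). Hence $u'\in\partial r(x')$ and $\lambda'\in\partial h(c(x',y))$. The KKT equation is thus the optimality condition of the full subproblem, and $x'=x^+$. □

**Proposition 3.2.** *Let $\bar z$ satisfy* (a)–(c) *of Lemma 3.2. For all but finitely many $\alpha$, it has a null local basin in each of these cases:*

(i) *$1\le q\le\min\{m',n'\}$;*

(ii) *$n'=n<q\le m'$;*

(iii) *$q=0$ and $Q$ has a negative eigenvalue.*

*Proof.* In case (ii), $\mathcal M_s$ is open, so Lemma 3.3 gives $z'=(x^+,y)\in\mathcal M$. By regularity, $\partial f(z')$ contains a ball of fixed radius in $\nabla_{\mathcal M}f(z')+N_{\mathcal M}(z')$, centered at the small vector $\nabla_{\mathcal M}f(z')$. Since $T_2=\{0\}$, these normal spaces project onto $Y$, uniformly near $\bar z$. Therefore $0\in P_Y\partial f(z')$, and the second block does not move. The local basin lies in $\{y=\bar y\}$.

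In cases (i) and (iii), Lemma 3.3 applies to both blocks. So $\Psi$ is $C^1$ near $\bar z$ and takes values in $\mathcal M$. The Hessians of the two restricted subproblems,

$$B_1=P_{T_1}(Q-\nabla^2G(\bar z)+\mu I)|_{T_1},\qquad B_2=P_{T_2}(Q-\nabla^2G(\bar z)+\sigma I)|_{T_2},$$

are positive definite. For $\zeta\in T$, differentiating the stationarity conditions gives $D\Psi(\bar z)\zeta=\zeta+d_1+d_2$, where $d_i\in T_i$ and

$$B_1d_1=-P_{T_1}Q\zeta,\qquad B_2d_2=-P_{T_2}Q(\zeta+d_1).$$

Writing $Q_{ij}$ for the blocks of $Q_\Delta$, we obtain

$$D\Psi(\bar z)|_T=I-B^{-1}P_\Delta Q,\qquad B=\begin{pmatrix}B_1&0\\Q_{21}&B_2\end{pmatrix}. \tag{3.7}$$

*Case* (i). Let $\mathcal S$ consist of the points $z\in\mathcal M$ near $\bar z$ at which $\nabla_{\mathcal M}f(z)$ is orthogonal to both $T_{\mathcal M}(z)\cap X$ and $T_{\mathcal M}(z)\cap Y$. These equations have derivative $P_\Delta Q$ at $\bar z$. By Lemma 3.2(c), $\mathcal S$ is a $C^1$ manifold of dimension $\dim T-\dim\Delta=q\ge1$, and its tangent space is complementary to $\Delta$ in $T$. By Lemma 3.3, every point of $\mathcal S$ is fixed.

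The map $D\Psi(\bar z)$ is zero on $\mathbb R^N/T$, and by (3.7) it has no eigenvalue $1$ on the invariant subspace $\Delta$. Thus the generalized eigenspace for $1$ is exactly $T_{\mathcal S}(\bar z)$. Excluding finitely many $\alpha$, no other eigenvalue of $D\Phi(\bar z)$ has modulus one. If some eigenvalue has modulus greater than one, apply Lemma 2.4 with $\kappa=1$.

Otherwise, choose $C^1$ coordinates $(a,w)$ centered at $\bar z$, and a norm, such that $\mathcal S=\{w=0\}$ and $D\Phi(\bar z)=\operatorname{diag}(I,C)$ with $\|C\|<\kappa<1$. Since $\Phi(a,0)=(a,0)$, near the origin we have
$$\|w^+\|\le\kappa\|w\|,\qquad\|a^+-a\|\le\|w\|.$$
Every orbit in the local basin therefore converges at the rate $O(\kappa^k)$. Lemma 2.4 applies with this $\kappa$ and the eigenvalue $1$.

*Case* (iii). Here $T=\Delta$. By (3.7), a number $\lambda>1$ is an eigenvalue of $D\Psi(\bar z)$ if $(\lambda-1)B+Q$ is singular. By Young's diagonal scaling [20], this matrix is similar to

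$$\begin{pmatrix}(\lambda-1)B_1+Q_{11}&\sqrt\lambda\,Q_{12}\\ \sqrt\lambda\,Q_{21}&(\lambda-1)B_2+Q_{22}\end{pmatrix}.$$

This symmetric matrix has a negative eigenvalue at $\lambda=1$ and is positive definite for large $\lambda$. So it is singular for some $\lambda>1$. Then $D\Phi(\bar z)$ has the eigenvalue $1-\alpha+\alpha\lambda>1$, and Lemma 2.4 applies with $\kappa=1$. □

#### 3.2.3. The Main Theorem

**Theorem 3.2 (Separability is necessary).** *Suppose Assumption 1.1 holds, fix any $\mu,\sigma>\rho$, and let $\alpha$ range over $(0,1)$.*

(i) *Let $r,s,h$ be polyhedral and $c$ affine. For almost every $(v,\alpha,\tilde z_0)$, damped PALM applied to $f_v$ does not converge to a nonseparable critical point.*

(ii) *Let $r,s,h$ be polyhedral and $c$ arbitrary. For almost every $(\theta,\alpha,\tilde z_0)$, damped PALM applied to the data (3.5) does not converge to a nonseparable critical point.*

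(iii) *Let $r,s,h$ be arbitrary. The conclusion of* (ii) *holds for the critical points with $q\le\min\{m',n'\}$, and for those with $q\le m'$ and $n'=n$.*

*Moreover, for almost every $(\theta,\alpha,\tilde z_0)$ the following holds. If the iterates converge to a critical point covered by* (ii) *or* (iii)*, and if $m'n'>0$ or $q=0$, then the limit is a strict local minimizer. At that limit, either the coupling is locally smooth or the active manifold is a single point.*

*Proof.* For almost all data there are finitely many critical points. By Lemma 2.3 and Fubini's theorem, it suffices to show that the excluded points have null local basins for almost all data and $\alpha$.

Part (i) follows from Proposition 3.1.

For (ii), take a nonseparable critical point. If $T_1=\{0\}$ or $T_2=\{0\}$, apply Proposition 3.1 with $A,b,t$ fixed. Otherwise $1\le q<\min\{m',n'\}$, and Proposition 3.2(i) applies.

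Part (iii) follows from (3.6) and Proposition 3.2(i)–(ii).

For the last assertion, (3.6) leaves two possibilities. If $q=m'+n'$, then $T=\{0\}$. If $q=0$, then $h$ is smooth near $c(\bar z)$, and Proposition 3.2(iii) forces $Q\succ0$. In both cases Lemma 2.2(b) gives a strict local minimizer. □

**Remark 3.1 (Total variation).** Split the vertices of a graph into two blocks, and minimize
$$\tfrac12\|z-v\|^2+\sum_{\{i,j\}\text{ an edge}}|z_i-z_j|.$$
The tilt is the observed signal. The solution $\bar z$ is nonseparable exactly when $\bar z_i=\bar z_j$ for some edge joining the blocks. Let $\mu,\sigma>1$. By Theorems 3.1 and 3.2(i), PALM always converges, and for almost every $(v,\alpha,\tilde z_0)$ with such an edge its limit is not the solution.

**Remark 3.2 (Matrix inequalities).** Let $r=s=0$, and let $h$ be the largest eigenvalue of a symmetric matrix. At multiplicity $j$ we have $q=j(j+1)/2-1$. Theorem 3.2(iii) excludes every critical point with $j\ge2$ and $j(j+1)/2\le m+1$.

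**Remark 3.3 (The single-point exception occurs).** For $f=|x+y/2|+|y+x/2|$ we have $\Psi(x,y)=(-y/2,y/4)$ near the origin. This nonsmooth minimizer attracts a neighborhood, and it continues to do so under small perturbations (3.5). The prediction that alternating methods almost never find a minimizer on a coupled kink therefore needs this exception.

**Remark 3.4 (Smooth couplings).** If $h=0$, then $A,b$ play no role, and Lemma 3.2(c) holds automatically because $T=\Delta$. Every fixed point is critical. So for almost every $(v,\alpha,\tilde z_0)$, any limit of PALM on $f_v$ is a strict local minimizer. For generic semialgebraic two-block problems, the saddle-dependent threshold on $\mu,\sigma$ in [10] is not needed.

### 3.3. Exact Alternating Minimization without Damping

If $G$ and $c$ are affine in each block and $r,s,h$ are polyhedral, each exact block minimization is a linear program. This covers box-constrained $\ell_1$ and $\ell_\infty$ matrix factorization. For such problems, neither damping nor random initialization is needed.

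**Theorem 3.3 (Alternating linear programming).** *Let $G,c$ be affine in each block, let $r,s,h$ be polyhedral, and let $r,s$ have bounded domains. Fix $y_0\in\operatorname{dom}s$. Choose $x_{k+1}$ as an extreme point of $\arg\min f_v(\cdot,y_k)$, and $y_{k+1}$ as an extreme point of $\arg\min f_v(x_{k+1},\cdot)$. For almost every $v$, no such sequence converges to a local minimizer whose active manifold has positive dimension.*

*Proof.* Each update is the projection of a vertex of the epigraph of $f(\cdot,y_k)$ or $f(x_{k+1},\cdot)$. By induction, all iterates lie in a countable set $\mathcal D$ that does not depend on $v$.

Take $\bar v$ as in Lemmas 2.2 and 3.1, and a local minimizer $\bar z$ of $f_{\bar v}$ with $T\ne\{0\}$. The polyhedral function $f_{\bar v}(\cdot,\bar y)$ is constant along $T_1$ near $\bar x$. A nonzero $T_1$ would thus give a segment of local minimizers, whereas critical points are isolated. So $T_1=\{0\}$, and likewise $T_2=\{0\}$.

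By regularity, $0$ is interior to both partial subdifferentials at $\bar z$. Hence $\bar x$ and $\bar y$ are the unique block minimizers there. By compactness, the block minimizers for nearby points and tilts are close to them. Now (3.4), with $W$ equal to the whole block, shows that these minimizers are unique and independent of the tilt. Thus there are neighborhoods $U$ of $\bar z$ and $V$ of $\bar v$ such that a sweep acts on $U$ as a single map, the same for all $v\in V$. Shrink $V$ so that $\bar z(v)\in U$ and $D\bar z(v)\ne0$ on $V$.

A sequence converging to $\bar z(v)$ is eventually an orbit of this map starting in $\mathcal D$. Its limit therefore belongs to a fixed countable set. Every level set of $\bar z(\cdot)$ in $V$ is null, so this happens only for a null set of $v\in V$. A countable cover by sets $U\times V$ completes the proof. □

## 4. AN EXAMPLE: ONE CURVED KINK PREVENTS CONVERGENCE

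On a nonseparable manifold, PALM moves only in those tangent directions that lie within a block. It thus resembles a horizontal gradient flow in sub-Riemannian geometry. Such flows can fail to converge even for polynomials [7], which suggested the following construction.

### 4.1. Problem Specification

Write $x=(\xi,a)$ and $y=(\eta,b)$ in $\mathbb C\times\mathbb R\cong\mathbb R^3$. Let $r=s$ be the indicator function of the cylinder $D=\{|\xi|\le1,\ |a|\le1\}$, and let $G=0$. Put

$$F_1=\|z\|^2+|\xi-3\eta|^2+b+\tfrac b4\operatorname{Im}(\xi\bar\eta),\qquad F_2=\|z\|^2+|\eta-3\xi|^2+a,$$

and take the coupling

$$h(c(z))=\max\{c_1,c_2\},\qquad c_1=\frac{26F_1-F_2}{25},\quad c_2=\frac{26F_2-F_1}{25}. \tag{4.1}$$

On $2D\times2D$ the Hessian of the cubic term has norm at most $1$. So $I\preceq\nabla^2F_1\preceq23I$ and $2I\preceq\nabla^2F_2\preceq22I$ there. Both $c_1$ and $c_2$ are therefore strongly convex on this set, and $f$ is strongly convex and semialgebraic. Values of $c$ outside this set play no role.

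**Theorem 4.1 (Nonconvergence).** *For all $\mu,\sigma\ge0$ and $\alpha\in(0,1]$, there is a nonempty open set of initial points from which the cluster set of (1.2) for (4.1) is the whole circle*
$$\Gamma=\{\xi=\eta,\ |\xi|=1,\ a=b=0\}.$$

The case $\mu=\sigma=0$, $\alpha=1$ is exact alternating minimization.

### 4.2. Linearization along the Circle

On $\Gamma$ we have $c_1=c_2=6$, $\nabla_xF_1=(-2\xi,0)$ and $\nabla_yF_2=(-2\eta,0)$. Also
$$F_1=\frac{26c_1+c_2}{27},\qquad F_2=\frac{c_1+26c_2}{27}.$$
Hence each point of $\Gamma$ solves both of its subproblems, with positive multipliers for the two pieces of the maximum and for the disc constraint. In epigraph form the active constraint gradients are independent, since $\partial_a(F_1-F_2)=-1$ and $\partial_b(F_1-F_2)=1$ on $\Gamma$.

As in Lemma 3.3, the implicit function theorem shows that $\Psi$ is smooth near $\Gamma$. It takes values in

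$$\mathcal M=\{\xi=e^{i\vartheta},\ \eta=e^{i\phi},\ a=b(1+\tfrac14\sin(\vartheta-\phi))\},$$

on which $f=12-6\cos(\vartheta-\phi)+a+a^2+b^2$. The first update holds $\phi,b$ fixed, and the second holds $\vartheta,a$ fixed. Their stationarity conditions on $\mathcal M$ linearize to

$$(6+\mu)\vartheta^+=\mu\vartheta+6\phi-\tfrac b4,\qquad(6+\sigma)\phi^+=\sigma\phi+6\vartheta^+,\qquad b^+=b. \tag{4.2}$$

The eigenvalues of (4.2) are $1$, $1$ and $\mu\sigma/((6+\mu)(6+\sigma))<1$. Under (4.2), the quantity $\mu\vartheta+(6+\sigma)\phi$ changes by $-b/4$.

The problem is invariant under simultaneous rotation of $\xi$ and $\eta$. In the coordinates $\phi$ and $w=(\vartheta-\phi,|\xi|-1,|\eta|-1,a,b)$, the map $\Phi$ therefore has the form
$$(\phi,w)\mapsto(\phi+\omega(w),\widehat\Phi(w)),\qquad\omega(0)=0,\quad\widehat\Phi(0)=0.$$
By (4.2), $D\widehat\Phi(0)$ has the simple eigenvalue $1$, and its other eigenvalues lie in $[0,1)$. The eigenvector $e$ for $1$ is tangent to $\mathcal M$, and we normalize its $b$-component to $1$. Along $e$ the two angles receive the same increment, so
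$$D\omega(0)e=-\beta,\qquad\beta=\frac{\alpha}{4(6+\mu+\sigma)}>0.$$

Write $w=\tau e+u$, with $u$ in the complementary invariant subspace. For a suitable norm and some $\kappa<1$,

$$|\tau^+-\tau|\le C\|w\|^2,\qquad\|u^+\|\le\kappa\|u\|+C\|w\|^2. \tag{4.3}$$

### 4.3. Proof of Theorem 4.1

Consider the open region $\mathcal R=\{0<\tau<\varepsilon,\ \|u\|<\tau^{3/2}\}$. For small $\varepsilon$, (4.3) gives throughout $\mathcal R$

$$|\tau^+-\tau|\le C'\tau^2\le\tau/2,\qquad\|u^+\|<(\tau^+)^{3/2}. \tag{4.4}$$

The function $f\circ\Psi$ is smooth, since $\Psi$ takes values in $\mathcal M$. Decreasing $\varepsilon$ if necessary, we also have on $\mathcal R$

$$f(\Psi(z))=6+\tau+O(\tau^{3/2})\ge6+\tfrac\tau2,\qquad\omega(w)=-\beta\tau+O(\tau^{3/2})\le-\tfrac\beta2\tau. \tag{4.5}$$

The region $\mathcal R$ contains points of $\mathcal M$ arbitrarily close to $\Gamma$, because $e$ is tangent to $\mathcal M$. The set $D\times D$ is the closure of its interior, and $f$ is continuous on it. Hence the points of $\mathcal R\cap\operatorname{int}(D\times D)$ with $f<6+\varepsilon/4$ form a nonempty open set. Start from any of them.

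Each block update decreases $f$, and damping preserves the decrease by convexity. So $f(\Psi(\tilde z_k))\le f(\tilde z_0)$ for all $k$. If $\tilde z_k\in\mathcal R$, then (4.5) gives $\tau_k<\varepsilon/2$, and (4.4) gives $\tilde z_{k+1}\in\mathcal R$. The orbit thus stays in $\mathcal R$.

By strong convexity, each decrease is at least a fixed multiple of the squared step. The steps therefore tend to zero. It follows that $\omega(w_k)\to0$, and by (4.5) that $\tau_k\to0$ and $w_k\to0$.

On the other hand, $\tau_{k+1}\ge\tau_k(1-C'\tau_k)$. If $\sum_k\tau_k$ were finite, this would keep $\tau_k$ away from zero. Hence $\sum_k\tau_k=\infty$. By (4.5), $\phi_k\to-\infty$ with increments tending to zero. The cluster set is therefore exactly $\Gamma$. □

## 5. CONCLUSION

The separable active manifold, introduced in [10] as a hypothesis for the analysis, is a necessary condition for damped PALM to reach a critical point with positive probability. We proved this for generic polyhedral composite problems, and for general semialgebraic couplings under a codimension bound. Increasing the proximal coefficients does not help, since the results hold for all $\mu,\sigma>\rho$. Whole-sequence convergence survives for polyhedral couplings with a strongly convex smooth part, and it can fail in the presence of one curved kink.

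Two questions remain open. The first is whether Theorem 3.2(iii) holds without its bounds on $q$. Curved kinks of higher codimension offer neither a smooth iteration map nor invisible tilts, so the eigenvalue prediction of [11] is proved here only for the damped proximal method and the multiplicities in Remark 3.2. The second is whether the cycling of Section 4 can persist under generic perturbations of the data.
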